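\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\vp{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The radius of local stability for real phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alharbi, Alshabhi, Freeman, and Ghoreishi proved that every frame of $\R^n$ does stable phase retrieval in some neighborhood of each vector. We study how large this neighborhood can be. Consider frames of $m=n+k\leq 2n$ vectors with upper frame bound $1$ and a fixed lower frame bound. Let $C\geq1$ be such that $u=C\sqrt{k/m}$ is bounded away from $1$. We prove that the radius of $C$-stability at a typical unit vector is at most a constant multiple of
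$$\min\Big\{1,\Big(\frac{1+k\log_+u}{n}\Big)^{3/2}\Big\}$$
for every such frame, and that random Parseval frames attain this order. We also prove that every continuous Parseval frame of $\R^n$ has a unit vector at which phase retrieval is globally $6\sqrt n$-stable, and a unit vector at which it is $2$-stable within distance $1/(8\sqrt n)$. Both orders are optimal.
\end{abstract}

\maketitle

\section{Introduction}

A family $(x_j)_{j=1}^m\subseteq\R^n$ is a {\em frame} with bounds $0<A\leq B$ if its {\em analysis operator} $\Theta x=(\langle x,x_j\rangle)_{j=1}^m$ satisfies
$$A\|x\|^2\leq\|\Theta x\|^2\leq B\|x\|^2\qquad\text{for all }x\in\R^n.$$
It is {\em Parseval} if $A=B=1$. A {\em continuous frame} $(x_t)_{t\in\Omega}$ is defined in the same way, with $\Theta$ taking values in $L_2(\Omega,\mu)$. Phase retrieval asks for the recovery of $x$, up to sign, from $|\Theta x|$. The recovery is {\em $C$-stable} if
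\begin{equation}\label{E:stab}
\min\{\|x-y\|,\|x+y\|\}\leq C\big\||\Theta x|-|\Theta y|\big\|
\end{equation}
for all $x,y\in\R^n$. Rescaling the frame amounts to rescaling $C$, so we always take $B=1$.

Recovering every vector requires $m\geq 2n-1$, while $m=n+1$ suffices for almost every vector \cite{BCE,FMNW}. The best uniform constant in \eqref{E:stab} has been studied in \cite{BCMN,BW,XXX}, and its exponential growth for random frames near $m=2n-1$ is the subject of \cite{H,WHY}. When $m<2n-1$ there is no uniform constant, but one may fix $x$ and restrict $y$. The limiting constants as $y\to x$ are considered in \cite{BZ}. The constant for fixed $x$ and arbitrary $y$ is compared with a Cheeger constant in \cite{FG}.

Our starting point is a result of Alharbi, Alshabhi, Freeman, and Ghoreishi \cite[Proposition 3.1]{AAFG}. For every finite frame and every $x$, inequality \eqref{E:stab} holds with $C=A^{-1/2}$ provided that
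\begin{equation}\label{E:old}
\|x-y\|\leq\min\big\{|\langle x,x_j\rangle|/\|x_j\|:\langle x,x_j\rangle\neq0\big\}.
\end{equation}
When $m\leq2n$, a union bound shows that this radius is at least a constant multiple of $n^{-3/2}$ for most unit vectors $x$. We ask how much can be gained by choosing the frame well and accepting a larger $C$.

For $x\neq0$, the {\em radius of $C$-stability} $\rho_C(x)$ is the largest $r\in[0,1]$ such that \eqref{E:stab} holds whenever $\|x-y\|<r\|x\|$. For such $y$, the left side of \eqref{E:stab} equals $\|x-y\|$. The function $\rho_C$ is scale invariant and upper semicontinuous, and it is nondecreasing in $C$. Let $\sigma$ be the uniform probability measure on the unit sphere of $\R^n$. For $m=n+k$ we write
\begin{equation}\label{E:R}
u=C\sqrt{k/m}\qquad\text{and}\qquad R=\min\Big\{1,\Big(\frac{1+k\log_+u}{n}\Big)^{3/2}\Big\},
\end{equation}
where $\log_+u=\log\max\{1,u\}$.

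\begin{thm}\label{T:main}
For all $0<\vp\leq1/10$ and $0<A\leq1$ there exists $K=K(\vp,A)$ such that the following hold whenever $n\geq1$, $0\leq k\leq n$, $C\geq1$, and $|u-1|\geq\vp$.
\begin{enumerate}
\item Every frame of $n+k$ vectors for $\R^n$ with bounds $A$ and $1$ satisfies
$$\sigma\{x:\rho_C(x)\leq KR\}\geq1-\vp.$$
\item There is a Parseval frame of $n+k$ vectors for $\R^n$ which satisfies
$$\sigma\{x:\rho_C(x)\geq R/K\}\geq1-\vp.$$
\end{enumerate}
\end{thm}

For $k\geq1$ there is thus a threshold at $C=\sqrt{m/k}$. If $C\leq(1-\vp)\sqrt{m/k}$, then no frame with the given bounds improves on the order $n^{-3/2}$ which comes from \eqref{E:old}. At $C=(1+\vp)\sqrt{m/k}$ the optimal order is already $(k/n)^{3/2}$, and further gains are only logarithmic in $C$. For example, with $(1+\delta)n\leq2n$ vectors and $C=2/\sqrt\delta$, the optimal radius has order $\delta^{3/2}$ in every dimension. With $n+1$ vectors and $C=n^{10}$, it has order $(\log n/n)^{3/2}$.

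The main work is in part (1), which applies to all frames and assumes no independence of the coefficients. It follows from a packing argument, in the spirit of the sphere packing bounds of coding theory, applied to sign changes of the small coefficients.

We also consider the best vector in place of a typical one. Here the number of frame vectors is unrestricted, and the frame need not do phase retrieval.

\begin{thm}\label{T:best}
Let $n\geq1$.
\begin{enumerate}
\item For every continuous Parseval frame of $\R^n$ there is a unit vector $x$ such that \eqref{E:stab} holds with $C=6\sqrt n$ for all $y\in\R^n$.
\item For every continuous Parseval frame of $\R^n$ there is a unit vector $x$ such that $\rho_C(x)\geq(1-C^{-1})/(4\sqrt n)$ for all $C>1$.
\item If $1\leq C<\sqrt n$, then there is a Parseval frame of at most $2n$ vectors for $\R^n$ such that, for every unit vector $x$, inequality \eqref{E:stab} fails at some $y$ with $\|x-y\|\leq\sqrt6\,C/\sqrt n$.
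\end{enumerate}
\end{thm}

By (3), the constant in (1) is optimal up to the factor $6$, and the radius in (2) has the optimal order for each fixed $C>1$. For comparison, \cite[Theorem 3.2]{AAFG} gives local stability for continuous frames with no estimate on the radius.

Section \ref{S:sign} relates stability to sign changes. The two parts of Theorem \ref{T:main} are proved in Sections \ref{S:upper} and \ref{S:lower}, and Theorem \ref{T:best} is proved in Section \ref{S:best}. We do not determine the typical radius as $u\to1$, and we do not know whether the order $C/\sqrt n$ in Theorem \ref{T:best}(3) is optimal when $1\ll C\ll\sqrt n$. We do not treat complex frames.

\section{Sign changes and stability}\label{S:sign}

Given a frame $(x_j)_{j=1}^m$ of $\R^n$, let $E\subseteq\R^m$ be the range of $\Theta$. Let $P$ and $Q$ be the orthogonal projections onto $E$ and $E^\perp$, so that $Q$ has rank $k=m-n$. We write $(e_j)$ for the standard basis of $\R^m$, and $1_Sa=\sum_{j\in S}a_je_j$.

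Changing the signs of $a\in E$ on a set $S$ produces a vector at distance $2\|Q1_Sa\|$ from $E$. The principle that such sign changes govern real stability is well known \cite{BCMN,BW,FG}. We need versions which keep track of the radius and lose nothing in the constant.

\begin{lem}\label{L:suff}
Let $\Theta$ be the analysis operator of a finite Parseval frame, let $\|x\|=1$, and let $a=\Theta x$. Let $C\geq1$ and $0<r\leq1$. If $\|Q1_Sa\|\geq C^{-1}\|1_Sa\|$ for all $S$ with $\|1_Sa\|<r$, then $\rho_C(x)\geq r$.
\end{lem}

\begin{proof}
Let $\|x-y\|<r$. Put $h=\Theta(x-y)$, $S=\{j:a_j(\Theta y)_j<0\}$, and $b=1_Sa$. Comparing coordinates gives
\begin{equation}\label{E:flip}
|b|\leq|h|\qquad\text{and}\qquad\big||\Theta x|-|\Theta y|\big|=|h-2b|.
\end{equation}
If $b=0$, then \eqref{E:stab} follows. Otherwise $0<\|b\|<r$. As $|\langle h,b\rangle|\leq\|h\|\|Pb\|$, we have
\[
\|h-2b\|^2\geq\|h\|^2-\frac{\langle h,b\rangle^2}{\|b\|^2}\geq\|h\|^2\frac{\|Qb\|^2}{\|b\|^2}\geq C^{-2}\|x-y\|^2.\qedhere
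\]
\end{proof}

\begin{lem}\label{L:single}
Let $\Theta$ be the analysis operator of a finite frame with bounds $A$ and $1$, and let $a=\Theta x$. If $a_j\neq0$ and $Q_{jj}<\min\{C^{-2},2/3\}$, then $\rho_C(x)\|x\|\leq4A^{-1/2}|a_j|$.
\end{lem}

\begin{proof}
Let $h=2a_jPe_j/P_{jj}$, and choose $y$ with $\Theta y=a-h$. Then $h_j=2a_j$ and $\|h\|^2=4a_j^2/P_{jj}$. Since $|a-2a_je_j|=|a|$,
$$C\big\||\Theta x|-|\Theta y|\big\|\leq C\|h-2a_je_j\|=CQ_{jj}^{1/2}\|h\|<\|h\|\leq\|x-y\|.$$
Hence $\rho_C(x)\|x\|\leq\|x-y\|\leq A^{-1/2}\|h\|\leq4A^{-1/2}|a_j|$.
\end{proof}

\section{Instability near a typical $x\in\R^n$}\label{S:upper}

Throughout this section we fix $0<\vp\leq1/10$ and a frame of $m=n+k\leq2n$ vectors with bounds $A$ and $1$. The constants implicit in $\lesssim$ and $\asymp$ depend only on $\vp$ and $A$. We will use the Chernoff bound
\begin{equation}\label{E:ball}
\PP\big(\|g\|\leq t\sqrt d\big)\leq(\sqrt e\,t)^d\qquad\text{for all }t>0,
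\end{equation}
where $g$ is a standard Gaussian vector in $\R^d$.

The next lemma substitutes for independence of the frame coefficients. It is a known inequality of Gebelein type (see \cite{V} for such inequalities), and we include its proof.

\begin{lem}\label{L:var}
Let $(z_j)_{j\in J}$ be a finite centered Gaussian vector whose covariance matrix is at most $I$, and suppose that $\Var z_j\geq v>0$ for all $j$. If each $f_j(z_j)$ is square integrable, then
$$\Var\sum_{j\in J}f_j(z_j)\leq v^{-1}\sum_{j\in J}\Var f_j(z_j).$$
\end{lem}

\begin{proof}
The covariance matrix $\Gamma$ of the variables $\gamma_j=z_j/\sqrt{\Var z_j}$ satisfies $0\leq\Gamma\leq v^{-1}I$ and has unit diagonal. By the Schur product theorem, its entrywise powers satisfy $\Gamma^{\circ\ell}\leq(v^{-1}I)\circ\Gamma^{\circ(\ell-1)}=v^{-1}I$ for all $\ell\geq1$. Expand $f_j(z_j)=\sum_{\ell\geq0}c_{j\ell}H_\ell(\gamma_j)$ in orthonormal Hermite polynomials. As $\E H_\ell(\gamma_i)H_{\ell'}(\gamma_j)=\delta_{\ell\ell'}\Gamma_{ij}^\ell$, we get
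\[
\Var\sum_jf_j(z_j)=\sum_{\ell\geq1}\sum_{i,j}c_{i\ell}c_{j\ell}\Gamma_{ij}^\ell\leq v^{-1}\sum_j\sum_{\ell\geq1}c_{j\ell}^2.\qedhere
\]
\end{proof}

We will only change signs on the set
$$J=\{j:Q_{jj}\leq(1+\vp)k/m\}.$$
Since $\sum_jQ_{jj}=k$, we have $|J|\geq\vp m/2$. Since $k/m\leq1/2$, we have $Q_{jj}<2/3$ for $j\in J$. Note also that $AP\leq\Theta\Theta^*\leq P$, so the operator $W=\Theta\Theta^*+Q$ satisfies $AI\leq W\leq I$.

Let $0<s\leq1/2$ and $0\leq\eta\leq1$. For $z\in\R^m$ we define $x(z)\in\R^n$ by $\Theta x(z)=Pz$, and we put
$$\Lambda(z)=\{j\in J:s\leq|z_j|\leq2s\}.$$
Let $g$ and $q$ be independent standard Gaussian vectors in $\R^n$ and $E^\perp$, and let
$$Z=\Theta g+\eta q.$$
Then $x(Z)=g$, and $g/\|g\|$ has distribution $\sigma$.

\begin{lem}\label{L:reg}
There exists $D=D(\vp,A)\geq1$ such that if $D/m\leq s\leq1/2$ and $0\leq\eta\leq1$, then with probability at least $1-\vp/2$ the vector $z=Z$ satisfies
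\begin{enumerate}
\item[(a)] $sm/D\leq|\Lambda(z)|\leq Dsm$,
\item[(b)] $\|x(z)\|\geq\sqrt m/D$ and $\|Qz\|\leq D\eta\sqrt k$,
\item[(c)] $\|Q1_{\Lambda(z)}z\|\leq Ds^{3/2}\sqrt k$,
\item[(d)] $\sum_{j\in\Lambda(z)}|(W^{-1}z)_j|\leq Dsm$.
\end{enumerate}
\end{lem}

\begin{proof}
We show that each condition fails with probability at most $\vp/8$ when $D$ is large. The covariance of $Z$ is $\Theta\Theta^*+\eta^2Q\leq W\leq I$, and $\Var Z_j\geq AP_{jj}\geq A/3$ for $j\in J$. Thus Lemma \ref{L:var} applies with $v=A/3$, and $\PP(j\in\Lambda(Z))\asymp s$ for $j\in J$.

It follows that $\E|\Lambda(Z)|\asymp sm$ and $\Var|\Lambda(Z)|\lesssim sm$. As $sm\geq D$, Chebyshev's inequality gives (a). Condition (b) follows from \eqref{E:ball} and $\E\|QZ\|^2=\eta^2k$.

For (c), let $\psi(t)=t$ if $s\leq|t|\leq2s$ and $\psi(t)=0$ otherwise. For a unit vector $w\in E^\perp$, the variable $\langle w,1_{\Lambda(Z)}Z\rangle=\sum_{j\in J}w_j\psi(Z_j)$ has mean zero. By Lemma \ref{L:var} its variance is $\lesssim s^3$. Summing over an orthonormal basis of $E^\perp$ gives $\E\|Q1_{\Lambda(Z)}Z\|^2\lesssim s^3k$, and Markov's inequality applies.

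For (d), the covariance of $W^{-1}Z$ is at most $W^{-1}\leq A^{-1}I$. For $j\in J$ we may therefore write $(W^{-1}Z)_j=\beta_jZ_j+Y_j$, where $|\beta_j|\leq\sqrt3/A$ and $Y_j$ is a centered Gaussian variable, independent of $Z_j$, with variance at most $A^{-1}$. Hence $\E\big[|(W^{-1}Z)_j|1_{j\in\Lambda(Z)}\big]\lesssim s$. We sum over $j\in J$ and apply Markov's inequality.
\end{proof}

We call $z\in\R^m$ {\em regular} if it satisfies (a)--(d). We can now prove the first part of Theorem \ref{T:main}.

\begin{thm}\label{T:upper}
If $C\geq1$ and $|u-1|\geq\vp$, then $\sigma\{x:\rho_C(x)\leq KR\}\geq1-\vp$, where $K$ depends only on $\vp$ and $A$.
\end{thm}

\begin{proof}
As $\rho_C\leq1$, there is nothing to prove when $R\gtrsim1$.

We first assume that $u\leq1-\vp$, so that $R=n^{-3/2}$. We may assume that $m\geq2D$, and we take $s=D/m$ and $\eta=0$. For all $j\in J$ we have $C^2Q_{jj}\leq(1+\vp)(1-\vp)^2<1$. If $Z=\Theta g$ is regular, then $\Lambda(Z)$ is nonempty. Lemma \ref{L:single} and (b) then give
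$$\rho_C(g)\leq\frac{8A^{-1/2}s}{\|g\|}\leq8A^{-1/2}D^2m^{-3/2}.$$
By Lemma \ref{L:reg}, this proves the theorem in this case.

We now assume that $u\geq1+\vp$, so that $k\geq1$. Let
\begin{equation}\label{E:param}
s=\frac{Mk\log u}{m}\qquad\text{and}\qquad\eta=\frac{s^{3/2}}{4D^{3/2}u},
\end{equation}
where $M=M(\vp,A)\geq D/\log(1+\vp)$ will be chosen at the end. Then $sm\geq D$. We may assume that
\begin{equation}\label{E:small}
s\leq\frac{A}{256D^2},
\end{equation}
since otherwise $R\gtrsim1$. In particular, Lemma \ref{L:reg} applies. Consider the Borel sets
\begin{align*}
G&=\big\{z\in\R^m:z\text{ is regular and }\rho_C(x(z))>4A^{-1/2}(Ds)^{3/2}\big\},\\
U&=\big\{z\in\R^m:\|Qz\|\leq6Ds^{3/2}\sqrt k\big\}.
\end{align*}
It suffices to prove that $\PP(Z\in G)\leq\vp/2$. Indeed, $Z$ is then regular and outside $G$ with probability at least $1-\vp$, and on this event $\rho_C(g)\lesssim\min\{1,s^{3/2}\}\lesssim R$.

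For $T\subseteq\Lambda(z)$ let $z^T=z-2\cdot1_Tz$. Since $\Lambda(z)$ depends only on $|z|$, the classes $[z]=\{z^T:T\subseteq\Lambda(z)\}$ partition $\R^m$, and $[z]$ has $2^{|\Lambda(z)|}$ elements. Fix $z\in G$, and write $\Lambda=\Lambda(z)$ and $x=x(z)$. We establish three properties of $[z]$.

\medskip
{\em Step 1: The proportion of $[z]$ which lies in $G$ is at most $e^{-sm/(8D)}$.}
Suppose that $z^T\in G$, and let $y=x(z^T)$. By (a) and (b),
$$\|x-y\|\leq A^{-1/2}\|z-z^T\|\leq4A^{-1/2}s|\Lambda|^{1/2}\leq4A^{-1/2}(Ds)^{3/2}\|x\|.$$
This is less than $\rho_C(x)\|x\|$, so \eqref{E:stab} applies to $x$ and $y$. As $|z|=|z^T|$, we get
$$\|Pz-Pz^T\|\leq\|x-y\|\leq C\big\||Pz|-|Pz^T|\big\|\leq C\big(\|Qz\|+\|Qz^T\|\big).$$
Both $z$ and $z^T$ satisfy (b). Using $C\sqrt k=u\sqrt m$ and \eqref{E:param}, we obtain
$$2s|T|^{1/2}\leq\|z-z^T\|\leq2(C+1)D\eta\sqrt k\leq4Du\eta\sqrt m=s\,(sm/D)^{1/2}.$$
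Thus $|T|\leq|\Lambda|/4$. By Hoeffding's inequality, the proportion of subsets of $\Lambda$ with this property is at most $e^{-|\Lambda|/8}\leq e^{-sm/(8D)}$.

\medskip
{\em Step 2: At least half of $[z]$ lies in $U$.}
A uniformly random element of $[z]$ has the form
$$z-1_\Lambda z+\sum_{j\in\Lambda}\xi_jz_je_j,$$
where the $\xi_j$ are independent uniform signs. As $\Lambda\subseteq J$,
$$\E\Big\|Q\sum_{j\in\Lambda}\xi_jz_je_j\Big\|^2=\sum_{j\in\Lambda}z_j^2Q_{jj}\leq4s^2\cdot Dsm\cdot\frac{2k}{m}=8Ds^3k.$$
So $\|Q\sum_{j\in\Lambda}\xi_jz_je_j\|\leq4Ds^{3/2}\sqrt k$ with probability at least $1/2$. By (b) and (c), each of $\|Qz\|$ and $\|Q1_\Lambda z\|$ is at most $Ds^{3/2}\sqrt k$. The claim follows.

\medskip
{\em Step 3: A Gaussian density varies slowly on $[z]$.}
Let $\nu$ be the centered Gaussian measure on $\R^m$ with covariance $W$, and let $\phi$ be its density. For $T\subseteq\Lambda$ and $b=1_Tz$, conditions (a) and (d) together with \eqref{E:small} give
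\begin{align*}
\big|\log\phi(z^T)-\log\phi(z)\big|&=\big|2\langle W^{-1}z,b\rangle-2\langle W^{-1}b,b\rangle\big|\\
&\leq4Ds^2m+8A^{-1}Ds^3m\\
&\leq8A^{-1}Ds^2m\leq\frac{sm}{32D}.
\end{align*}

\medskip
The three steps imply that
\begin{equation}\label{E:class}
\sum_{w\in[z]\cap G}\phi(w)\leq2e^{-sm/(16D)}\sum_{w\in[z]\cap U}\phi(w)
\end{equation}
for every class which meets $G$. The inequality is trivial for all other classes.

For $T\subseteq S\subseteq J$, the map $z\mapsto z^T$ preserves both Lebesgue measure and the set $\{z:\Lambda(z)=S\}$. Hence every Borel function $f\geq0$ satisfies
$$\int_{\R^m}2^{-|\Lambda(z)|}\sum_{w\in[z]}f(w)\,dz=\int_{\R^m}f(z)\,dz.$$
Integrating \eqref{E:class} in this way gives $\nu(G)\leq2e^{-sm/(16D)}\nu(U)$. Under $\nu$, the vector $Qz$ is standard Gaussian in $E^\perp$. Thus $\nu(U)\leq(10Ds^{3/2})^k$ by \eqref{E:ball}.

Finally, the density of $Z$ is
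$$\eta^{-k}\exp\big(-(\eta^{-2}-1)\|Qz\|^2/2\big)\phi(z)\leq\eta^{-k}\phi(z).$$
Combining these estimates with \eqref{E:param}, we conclude that
$$\PP(Z\in G)\leq\eta^{-k}\nu(G)\leq2\Big(40D^{5/2}\,u^{1-M/(16D)}\Big)^k.$$
Since $u\geq1+\vp$ and $k\geq1$, this is at most $\vp/2$ once $M$ is large enough in terms of $\vp$ and $D$.
\end{proof}

\section{Stable phase retrieval near a typical $x\in\R^n$}\label{S:lower}

We now show that the bound in Theorem \ref{T:upper} is attained. By a {\em random Parseval frame} we mean one whose analysis operator consists of the first $n$ columns of a Haar distributed orthogonal $m\times m$ matrix.

We use the following estimate \cite[Lemma 2.2]{DG}. If $Q$ is the orthogonal projection onto a uniformly random $k$-dimensional subspace of $\R^d$, then for fixed $b\neq0$ and $0<\beta<1$,
\begin{equation}\label{E:DG}
\PP\Big(\|Qb\|^2\leq\beta\frac kd\|b\|^2\Big)\leq\exp\Big(\frac k2(1-\beta+\log\beta)\Big).
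\end{equation}

\begin{thm}\label{T:lower}
Let $0<\vp\leq1/10$. There exists $K=K(\vp)$ such that if $0\leq k\leq n$, $C\geq1$, and $|u-1|\geq\vp$, then with probability at least $1-\vp$ a random Parseval frame of $n+k$ vectors for $\R^n$ satisfies $\sigma\{x:\rho_C(x)\geq R/K\}\geq1-\vp$.
\end{thm}

\begin{proof}
Let $\delta=\vp^2$, and let $x$ have distribution $\sigma$ independently of $\Theta$. By Markov's inequality it suffices to prove that $\PP(\rho_C(x)<R/K)\leq\delta$.

The vector $a=\Theta x$ is uniform on the unit sphere of $\R^m$. Conditionally on $a$, the space $E^\perp$ is a uniformly random $k$-dimensional subspace of $a^\perp$. We write $a=g/\|g\|$, where $g$ is standard Gaussian in $\R^m$ and $\|g\|$ is independent of $(\Theta,x)$. Then
\begin{equation}\label{E:g}
\PP\big(\|g\|^2>3m/\delta\big)\leq\frac\delta3\qquad\text{and}\qquad\PP\Big(\min_j|g_j|<\frac\delta{3m}\Big)\leq\frac\delta3.
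\end{equation}
By Lemma \ref{L:suff} we have $\rho_C(x)\geq\min_j|a_j|$, and this is at least $(\delta/(3m))^{3/2}$ with probability at least $1-\delta$. This settles the case where $L=k\log_+u$ is bounded in terms of $\vp$. We may therefore assume that $u\geq1+\vp$ and that $L\geq L_0$, where $L_0=L_0(\vp)\geq1$ will be chosen below.

Choose $\kappa=\kappa(\vp)>0$ so that $\log t-1+t^{-1}\geq2\kappa\log t$ for all $t\geq1+\vp$. Put
$$c=\min\{\vp/2,\kappa\delta/8\}\qquad\text{and}\qquad r=\big(c\min\{1,L/m\}\big)^{3/2}.$$
Then $r\geq(c/4)^{3/2}R$ and $1-r^2\geq1-\vp/2\geq1/u$.

Condition on $g$, and let $b=1_Sa$ satisfy $0<\|b\|<r$. The projection of $b$ onto $a^\perp$ is $b'=b-\|b\|^2a$. We have $Qb=Qb'$ and $\|b'\|^2=\|b\|^2(1-\|b\|^2)\geq\|b\|^2/u$. If $\|Qb\|<C^{-1}\|b\|$, then
$$\|Qb'\|^2<\frac{k}{u^2m}\|b\|^2\leq\frac1u\cdot\frac{k}{m-1}\|b'\|^2.$$
By \eqref{E:DG}, this has conditional probability at most $e^{-\kappa L}$.

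It remains to count these sets $S$. If $\|g\|^2\leq3m/\delta$, then each of them satisfies $\sum_{j\in S}g_j^2\leq3mr^2/\delta$. For every $t>0$, the expected number of sets with this last property is at most
\begin{align*}
e^{3tmr^2/\delta}\,\E\prod_{j=1}^m\big(1+e^{-tg_j^2}\big)&=e^{3tmr^2/\delta}\big(1+(1+2t)^{-1/2}\big)^m\\
&\leq\exp\big(3tmr^2/\delta+mt^{-1/2}\big).
\end{align*}
For $t=r^{-4/3}$, this is at most $\exp(4mr^{2/3}/\delta)\leq e^{\kappa L/2}$. A union bound, \eqref{E:g}, and Lemma \ref{L:suff} now give
$$\PP\big(\rho_C(x)<r\big)\leq\delta/3+e^{-\kappa L/2}.$$
This is at most $\delta$ when $L_0$ is large enough.
\end{proof}

Theorems \ref{T:upper} and \ref{T:lower} together prove Theorem \ref{T:main}.

\section{Stable phase retrieval near the best $x\in\R^n$}\label{S:best}

Let $(x_t)_{t\in\Omega}$ be a continuous Parseval frame of $\R^n$. For $f\in L_2(\Omega,\mu)$ we define
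$$N(f)=\int_\Omega|f(t)|\,\|x_t\|\,d\mu(t).$$
Since $\Theta^*f=\int f(t)x_t\,d\mu$ and $\int\|x_t\|^2d\mu=n$, we have
\begin{equation}\label{E:N}
\|\Theta^*f\|\leq N(f)\leq\sqrt n\,\|f\|.
\end{equation}
In particular, $1\leq N(\Theta x)\leq\sqrt n$ for all unit vectors $x$. The first two parts of Theorem \ref{T:best} come from the two extremes of $N(\Theta x)$ on the sphere.

\begin{thm}\label{T:min}
If $x$ minimizes $N(\Theta x)$ on the unit sphere, then \eqref{E:stab} holds with $C=4\sqrt n+\sqrt2\leq6\sqrt n$ for all $y\in\R^n$.
\end{thm}

\begin{proof}
Let $\lambda=N(\Theta x)$ and $\delta=\||\Theta x|-|\Theta y|\|$. Put $v=(x+y)/2$ and $w=(x-y)/2$. Replacing $y$ by $-y$ if necessary, we assume that $\|w\|\leq\|v\|$. We have the pointwise identities
\begin{align*}
|\Theta v|+|\Theta w|&=\max\{|\Theta x|,|\Theta y|\},\\
2\min\{|\Theta v|,|\Theta w|\}&=\big||\Theta x|-|\Theta y|\big|.
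\end{align*}
By minimality, the first identity, and \eqref{E:N},
$$\lambda(\|v\|+\|w\|)\leq N(\Theta v)+N(\Theta w)\leq\lambda+\sqrt n\,\delta.$$
As $\lambda\geq1$ and $\|v+w\|=1$, we get $0\leq\|v\|+\|w\|-1\leq\sqrt n\,\delta$. We also have $\|v\|+\|w\|+1\leq4\|v\|$. The second identity gives
$$\langle v,w\rangle\leq\big\|\min\{|\Theta v|,|\Theta w|\}\big\|\,\big\|\max\{|\Theta v|,|\Theta w|\}\big\|\leq\frac{\delta}{\sqrt2}\|v\|.$$
Therefore
$$2\|v\|\|w\|=\big(\|v\|+\|w\|\big)^2-1+2\langle v,w\rangle\leq\big(4\sqrt n+\sqrt2\big)\delta\|v\|.$$
Since $v\neq0$ and $2\|w\|=\|x-y\|$, the theorem follows.
\end{proof}

The idea of maximizing a weighted sum of magnitudes, in order to keep the coefficients away from zero, comes from Bang's solution of the plank problem \cite{B}. See also \cite{N}.

\begin{thm}\label{T:max}
If $x$ maximizes $N(\Theta x)$ on the unit sphere, then
$$\big\||\Theta x|-|\Theta y|\big\|\geq\big(1-4\sqrt n\,\|x-y\|\big)\|x-y\|\qquad\text{for all }y\in\R^n.$$
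In particular, $\rho_C(x)\geq(1-C^{-1})/(4\sqrt n)$ for all $C>1$.
\end{thm}

\begin{proof}
Let $\lambda=N(\Theta x)\leq\sqrt n$. For all $w\in\R^n$, maximality gives
\begin{align*}
N\big(\max\{|\Theta x|,|\Theta w|\}\big)&=\tfrac12N(\Theta(x+w))+\tfrac12N(\Theta(x-w))\\
&\leq\tfrac\lambda2\big(\|x+w\|+\|x-w\|\big)\leq\lambda\big(1+\|w\|^2\big)^{1/2}.
\end{align*}
Subtracting $\lambda$, we obtain $N\big((|\Theta w|-|\Theta x|)_+\big)\leq\sqrt n\,\|w\|^2/2$.

Given $y$, let $h=\Theta(x-y)$ and $b=1_S\Theta x$, where $S$ is the set on which $\Theta x$ and $\Theta y$ have strictly opposite signs. The relations \eqref{E:flip} hold pointwise on $\Omega$, so $|b|\leq(2|h|-|\Theta x|)_+$. Taking $w=2(x-y)$ above gives $N(b)\leq2\sqrt n\,\|x-y\|^2$. By \eqref{E:N},
\[
\big\||\Theta x|-|\Theta y|\big\|\geq\|\Theta^*(h-2b)\|\geq\|x-y\|-4\sqrt n\,\|x-y\|^2.\qedhere
\]
\end{proof}

We finish with the harmonic frames which prove Theorem \ref{T:best}(3).

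\begin{prop}\label{P:harm}
Let $1\leq C<\sqrt n$, and let $k$ be the largest odd integer less than $n/C^2$. There is a Parseval frame of $n+k$ vectors for $\R^n$ such that, for every unit vector $x$, inequality \eqref{E:stab} fails at some $y$ with $\|x-y\|\leq\sqrt6\,C/\sqrt n$.
\end{prop}

\begin{proof}
Let $m=n+k$. Let $F\subseteq\R^m$ consist of the vectors $(p(2\pi j/m))_{j=1}^m$, where $p$ is a real trigonometric polynomial of degree at most $(k-1)/2$. A nonzero such $p$ has at most $k-1$ zeros in a period. Hence $\dim F=k$, and the restriction of $F$ to any $k$ coordinates is onto $\R^k$. It follows that every nonzero vector in $E=F^\perp$ has at least $k+1$ nonzero coordinates. As $F$ is invariant under cyclic shifts, $Q_{jj}=k/m$ for all $j$. We take the frame whose analysis operator $\Theta$ is an isometry of $\R^n$ onto $E$.

Let $\|x\|=1$ and $a=\Theta x$. Choose $j$ with $0<a_j^2\leq1/(k+1)$, and choose $y$ with $\Theta y=a-2a_jPe_j$. Then $\langle x,y\rangle=1-2a_j^2\geq0$, so the left side of \eqref{E:stab} equals
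$$\|x-y\|=2|a_j|\sqrt{n/m}.$$
On the other hand, $|a-2a_je_j|=|a|$, and so
$$\big\||\Theta x|-|\Theta y|\big\|\leq\|2a_jQe_j\|=2|a_j|\sqrt{k/m}.$$
Since $C\sqrt k<\sqrt n$, inequality \eqref{E:stab} fails. Finally, $k+1\geq\frac23(k+2)\geq\frac{2n}{3C^2}$, which gives $\|x-y\|\leq2/\sqrt{k+1}\leq\sqrt6\,C/\sqrt n$.
\end{proof}

\end{document}
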